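# Who Gets Heard in FedSPD? Tight Speedup and Consensus Bounds for Same-Cluster Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized soft-clustering algorithm FedSPD, each client picks a cluster at random according to its own mixture coefficients and averages with the neighbors that picked the same one. We ask how many clients effectively contribute to the resulting model. For $N$ clients with degrees of order $d$ and coefficients that differ by at most $\Delta$, the worst-case speedup over training alone is $\Theta(\min\{N,d^2/\Delta\})$. The worst-case consensus time is $\exp(\Theta(\Delta N/d^2))$, up to polynomial factors. The loss does not require adversarial coefficients. With i.i.d. coefficients on a tree of maximum degree three, a typical client gains only a constant factor from collaboration, whatever the network size, the number of rounds and the learning rates.

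## 1 Introduction

Decentralized federated learning (DFL) trains models through exchanges between neighbors in a graph. Its basic promise is **linear speedup**: after enough rounds, $N$ clients reach an error $N$ times smaller than one client would reach alone.

**FedSPD** (Lin et al., 2025) adds personalization by treating each client's data as a mixture of clusters. In every round, client $i$ trains a given cluster with probability $u_i$, the share of its data from that cluster. It then takes a plain average with the neighbors that made the same choice. The method is aimed at networks of low connectivity.

Unequal probabilities and plain averages interact. The weight that $i$ gives to a neighbor $j$ depends on how many of its *other* neighbors are active, and the distribution of that number depends on who $j$ is. This creates a slight drift, which can accumulate along the graph even though every link is bidirectional. We therefore ask: **how many clients does a FedSPD model actually learn from?** Our **contributions** are the following.

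- We **bound the influence of clients on every connected graph** (Theorem 5.3).
- We prove the **convergence rate** $\frac{v^2}{\mu^2T}\big(\frac1N+\frac{\Delta}{d^2}\big)$ for $\mu$-strongly convex risks with gradient variance $v^2$, and we bound the consensus time (Theorem 5.4).
- We give **matching lower bounds**, valid for every learning-rate schedule (Theorem 5.5). Guaranteeing linear speedup therefore requires degree of order $\sqrt{\Delta N}$.
- We show that **i.i.d. coefficients can reduce the speedup to a constant** (Theorem 5.6), and we identify which related averaging rules avoid the drift (Theorem 5.7).

Section 2 reviews earlier work, and Sections 3 and 4 set up the model. Section 5 states the results, Section 6 concludes, and Appendix A contains the proofs.

## 2 Related Work

**Decentralized SGD** has linear speedup under doubly stochastic weights (Lian et al., 2017; Koloskova et al., 2020). For i.i.d. row-stochastic weights, Morral et al. (2014) show that the Perron vector of the mean matrix weights the clients, and they prove a central limit theorem. Their covariance formula is not a bound in terms of the graph. Liang et al. (2025) restore linear speedup for a fixed row-stochastic matrix by correcting the algorithm, with the skewness of the Perron vector as a given parameter. We determine how large that skewness can be for FedSPD, and what it costs.

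**Equal-neighbor averaging** can take exponential time on carefully scheduled sequences of graphs (Avin et al., 2008; Olshevsky and Tsitsiklis, 2011, who credit Cao, Spielman and Morse). Our lower bounds use only a fixed graph and independent coin flips, and their exponent is tight. In the random model of Preciado et al. (2010), link probabilities depend on the receiver alone, so the drift studied here is absent.

**Perturbation bounds** show that relative changes of size $\epsilon$ in a Markov chain alter its stationary probabilities by a factor $e^{O(\epsilon N)}$ (O'Cinneide, 1993). Here that gives the exponent $\Delta N/d$. Our level-set argument gains a further factor of $d$.

**Borrowed ideas.** The quadratic comparison function in Appendix A.2 is due to Touri and Nedić (2011). Charging fluctuations of the average to the decrease of disagreement is an idea of Frasca and Hendrickx (2013), of which we need a two-round version. The mechanism behind Theorem 5.6 is the localization of random walk in a random environment (Sinai, 1982; Golosov, 1984). We prove the uniform form that we need.

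**Comparison with the analysis of FedSPD.** FedSPD builds on the soft clustering of Marfoq et al. (2021) and Ruan and Joe-Wong (2022). Its convergence proof uses doubly stochastic weights, a property that its update rule lacks in general. The proof also assumes a consensus rate, as does the analysis of the related algorithm DFCA (Kirch et al., 2025). The leading term in the bound of Lin et al. shows no speedup and does not involve connectivity. We analyze the update rule as defined and find that the degree enters the leading term.

## 3 Problem Formulation

The clients form a connected simple graph $G$ on $N\ge2$ vertices. Client $i$ has neighborhood $\mathcal N_i$, and $\mathcal N[i]=\mathcal N_i\cup\{i\}$. We follow one cluster, with risk $F$ and minimizer $\mathbf c^*$. Client $i$ holds an estimate $\mathbf c_i^t$.

| Notation | Meaning |
|---|---|
| $u_i\in(0,1]$ | mixture coefficient of the cluster at client $i$ |
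| $\Delta=\max_i u_i-\min_i u_i$ | spread of the coefficients |
| $n=\sum_i u_i$ | expected number of active clients |
| $m_i=\sum_{j\in\mathcal N_i}u_j$ | expected number of active neighbors of $i$ |
| $m=\min_i m_i$ | smallest such number |

We grant the algorithm correct cluster labels, so the $u_i$ do not change over time. None of the losses below comes from misclustering.

## 4 The FedSPD Update

**Step 1: Selection and local training.** Client $i$ is *active* in round $t$ if $\xi_i^t=1$, where the $\xi_i^t\sim\mathrm{Bernoulli}(u_i)$ are independent. Active clients take one stochastic gradient step, as in the analysis of Lin et al.

**Step 2: Exchange and averaging.** Let $K_i=\sum_{j\in\mathcal N[i]}\xi_j$. An active client uses the weights $W_{ij}=\xi_j/K_i$ for $j\in\mathcal N[i]$. An inactive client has $W_{ii}=1$. All other entries are zero. With $\Xi=\mathrm{diag}(\xi)$, gradient noise $\zeta$, and $\nabla F$ applied clientwise,

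$$\mathbf c^{t+1}=W^t\big(\mathbf c^t-\eta_t\,\Xi^t(\nabla F(\mathbf c^t)+\zeta^t)\big).\tag{1}$$

**Influence.** On an edge $ij$, the mean matrix $P=\mathbb EW$ has the entry

$$P_{ij}=u_iu_jg_{ij},\qquad g_{ij}=\mathbb E\,\frac1{2+\sum_{l\in\mathcal N_i\setminus\{j\}}\xi_l}.\tag{2}$$

Let $\pi$ be the stationary distribution of $P$. We call $\pi_i$ the *influence* of client $i$. It is the expected weight of that client's value in the consensus reached by averaging alone.

**Consensus time.** For $x\in\mathbb R^N$ let $\mathrm{osc}(x)=\max_ix_i-\min_ix_i$. Let $T_{\rm con}$ be the least $t$ such that $\mathbb E\,\mathrm{osc}(W^{t-1}\cdots W^0x)\le\mathrm{osc}(x)/4$ for all $x$.

## 5 Convergence Analysis

**Assumptions.** Fix $a\in(0,0.1]$. Unless stated otherwise, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $a$.

**Assumption 5.1** (Network). All coefficients lie in $[a,1-a]$, and all degrees lie in $[d,3d]$ for an integer $d\ge1$.

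**Assumption 5.2** (Risk and noise). $F$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. Given the past and $\xi^t$, the $\zeta_i^t$ are independent and centered, with $\mathbb E|\zeta_i^t|^2\le v^2$.

The lower bounds use the *quadratic instance* $F(\mathbf c)=\frac12(\mathbf c-\mathbf c^*)^2$ on $\mathbb R$. Its noise is i.i.d., has variance $v^2$, and is independent of the selections. All clients start from one value at distance at least $v$ from $\mathbf c^*$. A *schedule* is any deterministic sequence $\eta_t\in[0,1]$, possibly tuned to $G$, $u$ and $T$.

In this instance every iterate is a convex combination of the starting value and samples from the cluster. So if the noise is bounded and the other clusters are far away, FedSPD's least-loss labels are indeed correct in every round.

**Results.** We first compare influence with the local quantity $m_i+2$.

**Theorem 5.3** (Influence). *For every connected graph, all coefficients in $(0,1]$ and all clients $i,j$,*

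$$\frac{\pi_i/(m_i+2)}{\pi_j/(m_j+2)}\le2\exp\Big(\frac{72\,\Delta n}{m^2}\Big).$$

*Under Assumption 5.1, moreover, $\pi_{\max}\lesssim 1/N+\Delta/d^2$.*

The second bound controls the statistical error, even though the weights fluctuate from round to round.

**Theorem 5.4** (Convergence). *Under Assumption 5.1, $\log T_{\rm con}\lesssim\log N+\Delta N/d^2$. If Assumption 5.2 also holds and $\eta_t=4/(a\mu(t+t_0))$ with $t_0$ large enough, then*

$$\limsup_{T\to\infty}\,T\max_i\mathbb E|\mathbf c_i^T-\mathbf c^*|^2\;\lesssim\;\frac{v^2}{\mu^2}\,\pi_{\max}\;\lesssim\;\frac{v^2}{\mu^2}\Big(\frac1N+\frac\Delta{d^2}\Big).$$

These bounds are attained with coefficients in $[0.1,0.9]$, the range used in the experiments of Lin et al.

**Theorem 5.5** (Matching lower bounds). *Let $d\ge2$ be even, let $0<\Delta\le0.8$, and let $N$ be a multiple of $8d$. There is a graph with degrees in $[d,2d]$, and coefficients in $[0.1,0.9]$ of spread $\Delta$, such that*

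$$\min\Big\{\frac{\pi_{\max}}{\pi_{\min}},\,T_{\rm con}\Big\}\gtrsim\exp\Big(\frac{\Delta N}{Cd^2}\Big).$$

*On the quadratic instance, for every $T\ge1$ and every schedule,*

$$\max_i\mathbb E|\mathbf c_i^T-\mathbf c^*|^2\gtrsim\frac{v^2}T\Big(\frac1N+\frac\Delta{d^2}\Big).$$

*If $\Delta=0.8$, $d$ is even and large enough, and $N$ is a multiple of $6d$, the same conclusions hold on a $d$-regular vertex-transitive graph.*

Thus linear speedup is guaranteed exactly when $d\gtrsim\sqrt{\Delta N}$, and polynomial consensus time exactly when $d=\Omega(\sqrt{\Delta N/\log N})$. Lin et al. assume that squared disagreement contracts by $1-p$ every $\beta$ rounds. That implies $T_{\rm con}\lesssim(\beta/p)\log N$, so $\beta/p$ can be exponential in $N$ at maximum degree four.

Next we draw the coefficients at random. Split a path of $3M$ clients into $M$ consecutive triples, and attach one leaf to the middle client of each triple. Call this tree $H_M$.

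**Theorem 5.6** (Random coefficients). *Let the $u_i$ be i.i.d. from a nondegenerate law on $[a,1-a]$. For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, $a$ and the law, with the following property. For all $M,T\ge1$ and each client $i$ of $H_M$, with probability at least $1-\delta$ over $u$, every schedule on the quadratic instance has*

$$\mathbb E\big[\,|\mathbf c_i^T-\mathbf c^*|^2\;\big|\;u\,\big]\ge\frac{v^2}{C_\delta T}.$$

An isolated client already achieves order $v^2/T$.

Finally, consider other weights on graphs of maximum degree at most $D\ge2$. Under a *counting rule* $f$, an active client with $k$ active neighbors gives each of them weight $f(k)\in(0,1/k]$ and keeps the rest. FedSPD uses $f(k)=1/(k+1)$.

**Theorem 5.7** (Counting rules). *If $f(k)=f(1)\kappa^{k-1}$ for $1\le k\le D$, then $\pi_{\max}/\pi_{\min}\le\max\{\kappa,1/\kappa\}^{D+1}$ for all such graphs and all coefficients. For any other $f$, there are arbitrarily large trees of maximum degree at most $D$, with coefficients in $\{0.1,0.9\}$, on which $\pi_{\max}/\pi_{\min}=e^{\Omega(N)}$ and $\pi_{\max}=\Omega(1)$. These constants depend on $f$.*

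**Discussion.** Every rule is geometric when $D=2$. By Theorem 5.4, FedSPD therefore has linear speedup on paths and rings. It is the leaves of $H_M$ that destroy it.

A standard repair is to use Metropolis weights (Xiao et al., 2005), with $W_{ij}=\xi_i\xi_j/(1+\max\{|\mathcal N_i|,|\mathcal N_j|\})$ on edges and the remainder on the diagonal. Then $\pi$ is uniform and the left side of Lemma A.3 vanishes. The proof of Theorem 5.4 then gives linear speedup on every connected graph. Neighbors need only exchange their degrees once.

## 6 Conclusion

Same-cluster averaging has worst-case speedup $\Theta(\min\{N,d^2/\Delta\})$. The differences between clients that motivate personalization can therefore limit how many of them a model learns from.

Our lower bounds use long, thin networks, and the drift per hop is small, so the constant in Theorem 5.6 may be large. The results concern scaling. They do not contradict the experiments of Lin et al. on at most 100 clients, and we report no experiments. The error bound in Theorem 5.4 is asymptotic in $T$, whereas the error lower bounds hold at every horizon.

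## A Proof of the Theorems

### A.1 Proof of Theorem 5.3

**Lemma A.1** (Local weights). *On every edge, $\max\{2,m_i\}\le1/g_{ij}\le m_i+2$. For distinct $j,k\in\mathcal N_i$, put $\bar m=m_i-u_j-u_k$ and*

$$\varphi(t)=\prod_{l\in\mathcal N_i\setminus\{j,k\}}(1-u_l+u_lt),\qquad\rho=\frac{\int_0^1t(1-t)\varphi(t)\,dt}{\int_0^1t\varphi(t)\,dt}.$$

*Then*

$$\frac{g_{ij}}{g_{ik}}=\frac{1-\rho u_k}{1-\rho u_j},\qquad\frac1{\bar m+3}\le\rho\le\min\Big\{\frac13,\frac1{\bar m+1}\Big\}.$$

*Adding a factor to the product $\varphi$ strictly decreases $\rho$.*

*Proof.* Since $1/(2+y)=\int_0^1t^{y+1}dt$, we have $g_{ij}=\int t(1-u_k(1-t))\varphi$. This gives the ratio.

The number $\rho$ is the mean of $1-t$ under the density proportional to $t\varphi$. It equals $1/3$ when $\varphi=1$, and tilting the density by a strictly increasing factor lowers it.

Write $A=\int t\varphi$ and $B=\int t(1-t)\varphi$. Each factor of $\varphi$ lies in $[t,1]$, so $\bar m\varphi\le\varphi'\le\bar m\varphi/t$. The remaining bounds on $\rho=B/A$ follow from

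$$0=\int\big(t^2(1-t)\varphi\big)'\le3B-A+\bar mB,$$

$$\bar mB\le\int t(1-t)\varphi'=\int(2t-1)\varphi\le\int t^2\varphi=A-B.$$

Finally, let $\tilde\varphi$ be the product over $\mathcal N_i\setminus\{j\}$. Then $1=\int(t\tilde\varphi)'\ge(1+m_i-u_j)\int t\tilde\varphi\ge m_ig_{ij}$. Clearly $g_{ij}\le1/2$, and Jensen's inequality gives $g_{ij}\ge1/(m_i+2)$. ∎

In particular, under Assumption 5.1, $g_{ij}\asymp P_{ij}\asymp1/d$ on every edge.

Define

$$\gamma_i=\min_{j\in\mathcal N_i}g_{ij},\qquad z_i=\gamma_i\pi_i,\qquad y_i=\log z_i,\qquad\Lambda=y_{\max}-y_{\min}.$$

By Lemma A.1, $\pi_i/(m_i+2)\in[z_i/2,z_i]$. If $\Delta=0$, then $g_{ij}=\gamma_i$, detailed balance makes $z$ constant, and both claims follow. So assume $\Delta>0$, and set $\epsilon=2\Delta/\max\{m,4\}\le1/2$. Lemma A.1 gives

$$\frac{g_{ij}}{g_{ik}}-1\le\frac{\Delta\rho}{1-\rho}\le\frac{\Delta}{\max\{2,m-2\}}\le\epsilon.$$

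Hence $z_i\le\pi_ig_{ij}\le(1+\epsilon)z_i$.

**Level cuts contain many short edges.** Give the edge $ij$ weight $u_iu_j$, and call it *short* if $|y_i-y_j|\le\ell:=3\epsilon$. Consider a cut with $y\ge s$ on one side and $y\le s$ on the other. In the following sums over its edges, $i$ is on the upper side. The stationary flows across the cut balance, so $\sum u_iu_jz_i\le(1+\epsilon)\sum u_iu_jz_j$. Therefore

$$\sum u_iu_j(z_i-z_j)\le\epsilon e^s\sum u_iu_j.$$

A crossing edge that is not short has $z_i-z_j\ge e^s(1-e^{-3\epsilon})\ge\frac32\epsilon e^s$. The last inequality holds on $[0,1/2]$ by concavity. Thus short edges carry at least one third of the weight of the cut.

**Every level is populated.** Write $u(A)=\sum_{i\in A}u_i$. Fix a client $o$ and let

$$A=\{i:|y_i-y_o|\le\ell/2\},\qquad A'=\{i:\ell/2<|y_i-y_o|\le3\ell/2\}.$$

Every edge leaving $A$ crosses the level cut just above $A$ or the one just below it. The short edges of the upper cut join $A$ to the upper part of $A'$, and likewise below. So the two cuts have total weight at most $3u(A)u(A')$, and

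$$m\,u(A)\le\sum_{i\in A}u_im_i\le u(A)^2+3u(A)u(A').$$

Hence $u(A\cup A')\ge m/3$.

Since $G$ is connected, every nontrivial level cut contains a short edge. Consecutive values of $y$ therefore differ by at most $\ell$, and each $s\in[y_{\min},y_{\max}]$ is within $\ell/2$ of some $y_o$. It follows that $u\{i:|y_i-s|\le2\ell\}\ge m/3$.

Integrate this over $s\in[y_{\max}-h,y_{\max}]$, where $0\le h\le\Lambda$. Each client is counted on an interval of length at most $4\ell$, and $2\ell\le3$. Thus

$$u\{i:y_i\ge y_{\max}-h-3\}\ge\frac{hm}{12\ell}\ge\frac{hm^2}{72\Delta}.\tag{3}$$

Taking $h=\Lambda$ gives $\Lambda\le72\Delta n/m^2$, which proves the first claim.

Under Assumption 5.1, $\pi_i\asymp dz_i$ and $m\ge ad$. If $\Lambda\le1$, then $\pi_{\max}\asymp1/N$. Otherwise (3) with $h=1$ yields $\gtrsim d^2/\Delta$ clients of influence $\gtrsim\pi_{\max}$, so $\pi_{\max}\lesssim\Delta/d^2$. ∎

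### A.2 Proof of Theorem 5.4

For a family $x=(x_i)$ of vectors, write $\pi x=\sum_i\pi_ix_i$ and $\|x\|_\pi^2=\sum_i\pi_i|x_i|^2$. Define

$$V(x)=\|x\|_\pi^2-|\pi x|^2,\qquad\mathcal D(x)=\|x\|_\pi^2-\mathbb E\|Wx\|_\pi^2,\qquad\mathcal D_2(x)=\mathcal D(x)+\mathbb E\mathcal D(Wx).$$

**Lemma A.2** (Consensus). *With $p_0=a^2\pi_{\min}N^{-4}$, we have $\mathcal D\ge p_0V$ and $\mathbb EV(Wx)\le(1-p_0)V(x)$.*

*Proof.* Since $\pi P=\pi$,

$$\mathcal D(x)=\sum_i\pi_i\sum_{j<l}\mathbb E[W_{ij}W_{il}]\,|x_j-x_l|^2.$$

On an edge, $\mathbb E[W_{ii}W_{ij}]\ge a^2/N^2$. By connectivity, some edge has $|x_i-x_j|^2\ge V(x)/N^2$. This proves the first claim. The second follows because $\mathbb E|\pi Wx|^2\ge|\pi x|^2$. ∎

For scalar $x$ we have $\pi_{\min}\mathrm{osc}(x)^2/4\le V(x)\le\mathrm{osc}(x)^2$. Hence $T_{\rm con}\le\lceil p_0^{-1}\log(64/\pi_{\min})\rceil$. Theorem 5.3 gives $\log(1/\pi_{\min})\lesssim\log N+\Delta N/d^2$, which proves the consensus bound.

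**Lemma A.3** (Fluctuation of the average). $\ \mathbb E|\pi Wx-\pi x|^2\le C_1\pi_{\max}\mathcal D_2(x)$, *where $C_1$ depends only on $a$.*

*Proof.* Put $s_i=\sum_{j\in\mathcal N_i}|x_j-x_i|^2$ and $\mathcal E=\sum_i\pi_is_i/d$. We compare both sides with $\mathcal E$.

Let $\tilde x=Wx$. Switching off an active client $l$ changes $\tilde x_l$ by $x_l-\tilde x_l$. It also changes $\tilde x_i$ by $(\tilde x_i-x_l)/(K_i-1)$ for each active neighbor $i$, where $K_i-1\ge K_i/2$.

The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected one-coordinate conditional variances. Together with Cauchy–Schwarz, it gives

$$\mathbb E|\pi Wx-\pi x|^2\le\mathbb E\sum_l\xi_l\Big(2\pi_l^2|\tilde x_l-x_l|^2+24d\sum_{i\in\mathcal N_i^{\,l}}\frac{\pi_i^2|\tilde x_i-x_l|^2}{K_i^2}\Big),$$

where $\mathcal N_i^{\,l}$ indicates that $i$ ranges over the active neighbors of $l$.

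For active $i$, Jensen's inequality gives $|\tilde x_i-x_i|^2\le s_i/K_i$. Also $\sum_{l\in\mathcal N_i}\xi_l|\tilde x_i-x_l|^2\le s_i$, because a mean minimizes the sum of squared distances. Given $\xi_i=1$, the count $K_i$ dominates $1+\mathrm{Bin}(d,a)$, so $\mathbb EK_i^{-2}\le2/(ad)^2$ and $\mathbb EK_i^{-1}\lesssim1/d$. The display is therefore $\lesssim\pi_{\max}\mathcal E$.

It remains to show $\mathcal D_2\gtrsim\mathcal E$. Let $W,W'$ be independent copies. Start two walkers at one client $i\sim\pi$. Given the matrices, let them independently take a $W$-step and then a $W'$-step, ending at $X$ and $X'$. Then

$$\mathcal D_2(x)=\|x\|_\pi^2-\mathbb E\|WW'x\|_\pi^2=\tfrac12\mathbb E|x_X-x_{X'}|^2.$$

Take $l\in\mathcal N_i$ and any of the at least $d$ clients $j\in\mathcal N[i]\setminus\{l\}$. The first step reaches $(j,l)$ with probability $\gtrsim d^{-2}$.

From $(j,l)$, both walkers stay put if $j$ and $l$ are inactive, which has probability at least $a^2$. For $k\in\mathcal N_l\setminus\{j\}$, they move to $(j,k)$ with probability $\gtrsim1/d$, using the event that $j$ is inactive and $l,k$ are active. Given $(j,l)$, the mean of $|x_X-x_{X'}|^2$ is thus

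$$\gtrsim|x_j-x_l|^2+\frac1d\sum_{k\in\mathcal N_l}|x_j-x_k|^2\gtrsim\frac{s_l}d.$$

Consequently $\mathcal D_2\gtrsim\sum_l\frac{s_l}d\cdot\frac1d\sum_{i\in\mathcal N_l}\pi_i$. Stationarity says $\sum_{i\in\mathcal N_l}\pi_iP_{il}=\pi_l\sum_{i\in\mathcal N_l}P_{li}$. Since $P\asymp1/d$ on edges, $\frac1d\sum_{i\in\mathcal N_l}\pi_i\asymp\pi_l$. ∎

**A Lyapunov function.** Put $\alpha=2C_1\pi_{\max}$ and

$$Q(x)=|\pi x|^2+\alpha\big(\|x\|_\pi^2+\mathbb E\|Wx\|_\pi^2\big).$$

This positive definite quadratic form satisfies $(1+2\alpha)|\pi x|^2\le Q(x)\le(1+2\alpha)\|x\|_\pi^2$. By the two lemmas,

$$\mathbb EQ(Wx)=Q(x)+\mathbb E|\pi Wx-\pi x|^2-\alpha\mathcal D_2(x)\le Q(x)-\tfrac12\alpha p_0V(x).\tag{4}$$

**The gradient step.** Let $e_i=\mathbf c_i-\mathbf c^*$ and $\Psi(e)=W(e-\Xi\nabla F(\mathbf c^*+e)/L)$. Then (1) reads

$$e^{t+1}=(1-\eta_tL)\,We^t+\eta_tL\,\Psi(e^t)-\eta_tW\Xi\zeta^t.$$

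A gradient step of size $1/L$ is a $(1-\mu/L)$-contraction, so $\Psi$ is 1-Lipschitz in the norm $\max_i|e_i|$. Let $\bar e=\pi e$. Since $W\Xi\mathbf 1=\Xi\mathbf 1$,

$$\mathbb E\|\Psi(\bar e\mathbf 1)\|_\pi^2\le(1-a\mu/L)|\bar e|^2,\qquad\text{so}\qquad\mathbb EQ(\Psi(\bar e\mathbf 1))\le(1-a\mu/L)Q(e).$$

Also $\max_i|e_i-\bar e|^2\le V(e)/\pi_{\min}$. Young's inequality now gives, with a constant $C'$ that depends on the instance,

$$\mathbb EQ(\Psi(e))\le\Big(1-\frac{a\mu}{2L}\Big)Q(e)+C'V(e).\tag{5}$$

**The recursion.** Let $\mathbf 1_j$ be the $j$-th coordinate vector. By conditional independence and (4), the noise adds to $\mathbb EQ(e^{t+1})$ at most

$$\eta_t^2v^2\sum_j\mathbb EQ(W\mathbf 1_j)\le\eta_t^2v^2\sum_jQ(\mathbf 1_j)\le\eta_t^2v^2(\pi_{\max}+2\alpha).$$

Choose $t_0\ge3$ so large that $\eta_0L\le1/2$ and $\eta_0LC'\le\alpha p_0/4$. Convexity of $Q$, (4) and (5) show that $q_t=\mathbb EQ(e^t)$ satisfies

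$$q_{t+1}\le\Big(1-\frac2s\Big)q_t+\frac B{s^2},\qquad s=t+t_0,\quad B=\frac{Cv^2\pi_{\max}}{\mu^2}.$$

Multiplying by $s(s-1)$ and telescoping gives $q_T\le B/T+O(T^{-2})$.

In particular, the iterates and gradients have bounded second moments. Lemma A.2 and Minkowski's inequality then give

$$\sqrt{\mathbb EV(e^{t+1})}\le\sqrt{(1-p_0)\mathbb EV(e^t)}+O(1/t),$$

so $\mathbb EV(e^T)=O(T^{-2})$. The $O(\cdot)$ constants here depend on the instance. Since $|e_i|^2\le2Q(e)+2V(e)/\pi_{\min}$, the theorem follows. ∎

### A.3 Proof of Theorem 5.5

**Lemma A.4** (Localization limits speedup). *Suppose that all $u_i\ge a$. Let $\nu$ be a distribution on clients, and let $A_1,\dots,A_T$ be sets with $\nu P^r(A_r^c)\le a^2/16$. On the quadratic instance, every schedule has*

$$\sum_i\nu_i\,\mathbb E|\mathbf c_i^T-\mathbf c^*|^2\ge\frac{v^2}{4\big(1+\sum_r|A_r|\big)}.$$

*Proof.* Run a walk backward in time, with $X_0\sim\nu$ and $X_r\sim W^{T-r}(X_{r-1},\cdot)$. Averaged over the selections, it is a Markov chain with kernel $P$. Put

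$$\hat\eta_r=\eta_{T-r},\qquad\chi_r=\xi^{T-r}_{X_r}=\xi^{T-r}_{X_{r-1}},\qquad R_r=\prod_{q<r}(1-\hat\eta_q\chi_q).$$

Let $b$ be the initial error. Unrolling (1) gives $e^T_{X_0}=w_0b-\sum_{r,j}w_{rj}\zeta_j^{T-r}$, where

$$w_0=\mathbb E[R_{T+1}\mid\xi,X_0],\qquad w_{rj}=\mathbb E[\hat\eta_r\chi_rR_r1\{X_r=j\}\mid\xi,X_0].$$

These weights are nonnegative and sum to one. By independence of the noise and Jensen's inequality, the mean squared error is at least $v^2\big((\mathbb Ew_0)^2+\sum_{r,j}(\mathbb Ew_{rj})^2\big)$.

Given the earlier steps, $\chi_r=1$ with probability at least $a$. So $\mathbb ER_r^2\le\mathbb ER_r\le\prod_{q<r}(1-a\hat\eta_q/2)^2$. Cauchy–Schwarz and telescoping give

$$\sum_r\sum_{j\notin A_r}\mathbb Ew_{rj}\le\frac a4\sum_r\hat\eta_r\prod_{q<r}\Big(1-\frac{a\hat\eta_q}2\Big)\le\frac12.$$

The other $1+\sum_r|A_r|$ mean weights sum to at least $1/2$. Applying Cauchy–Schwarz to them finishes the proof. ∎

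**The graphs.** Arrange $12J$ layers in a cycle, and join consecutive layers completely. Layer $l\in\mathbb Z/12J\mathbb Z$ has *height* $h=\mathrm{dist}(l,6J\mathbb Z)\in\{0,\dots,3J\}$. A layer of height $h$ has $k_h$ clients, each with coefficient $\upsilon_h$. Both sequences have period three, so $N=4J(k_0+k_1+k_2)$.

Let $g_h^\pm$ be the value of $g_{ij}$ from height $h$ to height $h\pm1$. Define $p_h$, up to normalization, by $p_{h+1}g_{h+1}^-=p_hg_h^+$. By (2) and detailed balance, $p_h$ is the influence of a client at height $h$. For $0<h<3J$, Lemma A.1 gives

$$\frac{p_hg_h^+}{p_{h-1}g_{h-1}^+}=\frac{g_h^+}{g_h^-}=\frac{1-\rho_h\upsilon_{h-1}}{1-\rho_h\upsilon_{h+1}},$$

where $\rho_h$ depends only on $h$ modulo three. Let $\lambda$ be the sum of the logarithms of the right side over one period. For both choices below, all $g_h^\pm\asymp1/d$, and hence

$$p_h/p_0\asymp e^{\lambda h/3}.\tag{6}$$

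**The drift.** Let $d=2k$. Take $(k_0,k_1,k_2)=(k,k,2k)$ and $(\upsilon_0,\upsilon_1,\upsilon_2)=(0.1+\Delta,\,0.1,\,0.1)$. The degrees lie in $[d,2d]$, and $N=8dJ$. We get

$$\lambda=\psi(\rho_2)-\psi(\rho_1),\qquad\psi(\rho)=\int_{0.1}^{0.1+\Delta}\frac{\rho\,dx}{1-\rho x}.$$

On $[0,1/3]$ we have $\psi'\asymp\Delta$. The product $\varphi$ defining $\rho_1$ is the one defining $\rho_2$ with $k$ more factors. Their parameters are $\bar m_2\le k$ and $\bar m_1=\bar m_2+0.1k$. For $k\ge40$,

$$\rho_2-\rho_1\ge\frac1{\bar m_2+3}-\frac1{\bar m_1+1}\gtrsim\frac1k.$$

For each $k<40$, the difference is positive and continuous in $\Delta\in[0,0.8]$, hence bounded below. Also $\rho_2\lesssim1/k$. Thus $\lambda\asymp\Delta/d$.

For the vertex-transitive graph, take all layers of size $k$ and coefficients $(0.9,0.3,0.1)$, so that $N=6dJ$. Lemma A.1 gives $\rho_h=1/(k(\upsilon_{h-1}+\upsilon_{h+1}))+O(k^{-2})$. Hence

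$$\lambda=\frac1k\Big(\frac12-\frac45+\frac12\Big)+O(k^{-2}),$$

which is $\asymp1/d$ for large $k$. In both constructions $\lambda J\asymp\Delta N/d^2$, and (6) gives the bound on $\pi_{\max}/\pi_{\min}$.

**Consensus time.** Deleting the set $B$ of clients at height zero leaves two symmetric halves $H$ and $H'$. Let $\nu,\nu'$ be $\pi$ conditioned on these halves, and let $x=1_H$. Since $\nu P^r\le\pi/\pi(H)$, a chain started from $\nu$ reaches $B$ within $t$ steps with probability at most $t\pi(B)/\pi(H)\lesssim te^{-\lambda J}$. The same holds for $\nu'$. Therefore

$$\mathbb E\,\mathrm{osc}(W^{t-1}\cdots W^0x)\ge(\nu-\nu')P^tx\ge1-Cte^{-\lambda J},$$

and $T_{\rm con}\gtrsim e^{\lambda J}$.

**Error.** Let $A$ be the set of clients in the top $h_0=\lceil C_2/\lambda\rceil$ heights, or all clients if there are fewer heights. By (6), $\pi(A^c)\lesssim\sum_{q\ge1}e^{-\lambda h_0q/3}$. So $\pi(A^c)\le a^2/16$ for a large enough constant $C_2$. Moreover $|A|\lesssim\min\{N,d^2/\Delta\}$. Apply Lemma A.4 with $\nu=\pi$ and $A_r=A$. ∎

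### A.4 Proof of Theorem 5.6

We compute the influences for any counting rule $f$, with $k\ge1$ leaves on each middle client. In (2), $g_{ij}$ is now $\mathbb Ef(1+\sum_{l\in\mathcal N_i\setminus\{j\}}\xi_l)$. Number the path $1,\dots,3M$. *Cell* $q$ is the $q$-th triple together with its leaves, of which $Y_q$ are active. Put

$$\kappa=\frac{f(2)}{f(1)},\qquad\kappa_q=\frac{\mathbb Ef(2+Y_q)}{\mathbb Ef(1+Y_q)},\qquad\omega_q(x)=\log\frac{1-x+\kappa_qx}{1-x+\kappa x},$$

where the expectations are taken with $u$ fixed. The function $\omega_q$ is strictly monotone whenever $\kappa_q\ne\kappa$.

**Lemma A.5** (Potential). *Let $Z_q=\omega_q(u_{3q-2})-\omega_q(u_{3q})$ and $S_q=Z_1+\dots+Z_q$. Every client $i$ in cell $q$ satisfies $\log(\pi_i/\pi_1)=S_q+O(1)$, with a constant depending only on $f$.*

*Proof.* A chain on a tree is reversible. Put $b_h=1-u_h+\kappa u_h$ and $\Phi_h=\pi_hg_{h,h+1}b_hb_{h+1}$. For $1<h<3M$, detailed balance gives

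$$\frac{\Phi_h}{\Phi_{h-1}}=\frac{g_{h,h+1}}{g_{h,h-1}}\cdot\frac{b_{h+1}}{b_{h-1}}.$$

If $h$ has no leaves, then $g_{h,h\pm1}=f(1)b_{h\mp1}$, and the ratio is $1$. If $h=3q-1$, then $g_{h,h\pm1}=(1-u_{h\mp1}+\kappa_qu_{h\mp1})\,\mathbb Ef(1+Y_q)$, and the ratio is $e^{Z_q}$.

All $g_{ij}$ and $b_h$ lie between positive constants. So do the ratios $\pi_i/\pi_j=g_{ji}/g_{ij}$ on edges, which covers the leaves and the last client. ∎

For FedSPD on $H_M$ we have $\kappa=2/3$ and $\kappa_q\in(2/3,3/4]$. The $Z_q$ are therefore i.i.d., symmetric and nondegenerate, and $|Z_q|\le\log(9/8)<1$. In the rest of this proof, constants may depend on their law.

We use the standard estimate

$$\Pr\Big(\max_{0\le q\le r}S_q\le h\Big)\le\frac{C(1+h)}{\sqrt{r+1}}\qquad(h\ge0).\tag{7}$$

To see it for $r\ge1$, let $\tau$ be the exit time from $[-\sqrt r,h]$. By optional stopping, the exit is at the bottom with probability at most $(h+1)/\sqrt r$, and $\mathbb EZ_1^2\cdot\mathbb E\tau\le(h+1)(\sqrt r+1)$. The event in (7) requires a bottom exit or $\tau>r$.

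**Good coefficients.** For $T\le T_0$, with $T_0$ a constant, apply Lemma A.4 to the ball of radius $T_0$ about $i$. So assume that $T$ is large, and put $\Gamma=\log T$.

Let $R\ge1$ and $\theta\le1$ be positive constants chosen below. Let $I$ be the union of the cells at most $\lceil R\Gamma^2\rceil$ positions from the cell of $i$. Partition $I$ deterministically into at most $7R/\theta$ blocks, each made of at most $\theta\Gamma^2$ consecutive cells. Let $o(B)$ be a client of largest influence in block $B$. Consider three events.

1. On each side of $i$, either $I$ reaches the end of the tree or it contains a path client $j$ with $\pi_j\le T^{-2}\pi_i$. By (7) and symmetry, this fails with probability at most $C/\sqrt R$.
2. Within each block, influences differ by a factor of at most $T^{1/8}$. By the maximal Azuma–Hoeffding inequality, this fails with probability at most $C(R/\theta)e^{-1/(C\theta)}$.
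3. Each block has $\sum_{j\in B}(\pi_j/\pi_{o(B)})^{1/2}\le C_3$. This fails with probability at most $CR/(\theta C_3)$.

For the last estimate, number the cells of a block $1,\dots,r$, and let $S^*$ be the maximum of $S$ on it. The increments on the two sides of $q$ are independent, so (7) gives

$$\sum_{q=1}^r\Pr(S^*-S_q\le h)\le\sum_{q=1}^r\frac{C(1+h)^2}{\sqrt{q(r-q+1)}}\le C(1+h)^2.$$

Integrating against $\frac12e^{-h/2}\,dh$ gives $\mathbb E\sum_qe^{-(S^*-S_q)/2}\le C$. Lemma A.5, Markov's inequality and a union bound complete the estimate.

Choose $R$, then $\theta$, then $C_3$, so that all three events hold with probability at least $1-\delta$. Fix such coefficients.

**Localization.** Let $\nu_r=P^r(i,\cdot)$. Stationarity gives $\nu_r(j)\le\pi_j/\pi_i$. By the first event, the chain leaves $I$ within $T$ steps with probability at most $2/T$.

Since $P_{jj}\ge1/4$, we can write $P=\frac14\mathrm{Id}+\frac34P'$ with $P'$ stochastic. The total variation distance between $\nu_r$ and $\nu_{r+1}$ is thus at most that between $\mathrm{Bin}(r,3/4)$ and $\mathrm{Bin}(r+1,3/4)$, which is at most $C/\sqrt r$.

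On a tree, the net flow across an edge $jl$ equals the change of mass on one side of it. Hence $|\nu_r(j)P_{jl}-\nu_r(l)P_{lj}|\le C/\sqrt r$. Dividing by $\pi_jP_{jl}=\pi_lP_{lj}$ gives

$$\Big|\frac{\nu_r(j)}{\pi_j}-\frac{\nu_r(l)}{\pi_l}\Big|\le\frac C{\pi_j\sqrt r}.$$

Sum this along the path from $j\in B$ to $o(B)$ and use the second event. For $r\ge\sqrt T$,

$$\nu_r(j)\le\nu_r(o(B))\,\frac{\pi_j}{\pi_{o(B)}}+C\Gamma^2T^{-1/8}.$$

Let $A$ contain, from each block $B$, the clients with $(\pi_j/\pi_{o(B)})^{1/2}\ge a^2/(32C_3)$. By the third event, $|A|$ is bounded independently of $M$ and $T$, and $\sum_{j\in B\setminus A}\pi_j/\pi_{o(B)}\le a^2/32$. Since $\sum_B\nu_r(o(B))\le1$, for $\sqrt T\le r\le T$ we obtain

$$\nu_r(A^c)\le\frac{a^2}{32}+CR\,\Gamma^4T^{-1/8}+\frac2T\le\frac{a^2}{16},$$

provided $T_0$ is large enough.

Take $A_r=A$ for these $r$, and $A_r=I$ for $r<\sqrt T$. Then $\sum_r|A_r|\le|A|T+CR\,\Gamma^2\sqrt T=O(T)$. Lemma A.4, with $\nu$ the point mass at $i$, finishes the proof. ∎

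### A.5 Proof of Theorem 5.7

Suppose that $f(k)=f(1)\kappa^{k-1}$, and put $b_l=1-u_l+\kappa u_l$. By independence, $P_{ij}=f(1)u_iu_j\prod_{l\in\mathcal N_i\setminus\{j\}}b_l$. Thus

$$P_{ij}\prod_{l\in\mathcal N[i]}b_l^{-1}=\frac{f(1)u_iu_j}{b_ib_j}$$

is symmetric in $i$ and $j$, and $\pi_i\propto\prod_{l\in\mathcal N[i]}b_l^{-1}$. Each $b_l$ lies between $1$ and $\kappa$, which gives the bound.

Otherwise, put $\kappa=f(2)/f(1)$, and let $k\ge1$ be least with $f(k+2)\ne\kappa f(k+1)$. Then $k+2\le D$. Use the tree of Lemma A.5 with $k$ leaves per cell. Give the first client of each triple the coefficient $0.9$, and give every other client $0.1$. By minimality of $k$,

$$\mathbb E\big[f(2+Y_q)-\kappa f(1+Y_q)\big]=0.1^k\big(f(k+2)-\kappa f(k+1)\big)\ne0.$$

So $\kappa_q\ne\kappa$, and all the $Z_q$ equal one nonzero constant. By Lemma A.5, influence is geometric in the cell index, up to bounded factors. Both remaining claims follow. ∎
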